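\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Env}{\operatorname{Env}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{\bf Online Fair Division of Indivisible Mixed Manna:\\ Tight Envy Bounds for All Domains of Bounded Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items, each possibly a good for some agents and a chore for others, arrive one at a time and must be assigned on arrival. A \emph{domain} is the set of value vectors that an item may have. Choi, Li, and Teh gave online rules for two kinds of domains and asked which others admit fair online rules. We answer in terms of one parameter $\kappa$: the largest number of distinct value ratios that a pair of agents has over the items that both like or that everyone dislikes. First, fix the number $n$ of agents and a range $[1,\rho]$ for the nonzero absolute values. On every such domain, the least envy that a deterministic online rule can guarantee forever is $\Theta(\kappa)$. We also determine the optimal envy up to constant factors for every finite horizon. The constants are exponential in $n$. Second, on a domain closed under positive scaling, envy-freeness up to one item (EF1) can be maintained online if and only if $\kappa\le1$, and EF$\ell$ for some $\ell$ can be maintained if and only if $\kappa$ is finite. Third, on an arbitrary domain, EF1 and Pareto optimality can be maintained together if and only if the agents agree after scaling. Finally, the EF$\lceil k/2\rceil$ guarantee of Choi, Li, and Teh for $k$ item types is optimal among deterministic online rules.
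\end{abstract}

\section{Introduction}

When resources and duties are handed out as they appear, an agent may reasonably ask for fair treatment at every moment. Her \emph{envy} toward another agent is the amount by which she prefers that agent's bundle to her own. An allocation is \emph{envy-free up to $\ell$ items} (EF$\ell$) if each such envy disappears after at most $\ell$ items are deleted from the two bundles. If all items are available at once, an EF1 allocation exists even for \emph{mixed manna}, where agents may disagree on whether an item is a good or a chore \citep{aziz2022}. If items must be assigned online and values are unrestricted, the envy of every deterministic rule grows without bound \citep{benade2018}.

Exact guarantees for deterministic online rules therefore restrict the values. \citet{choi2026} give two such guarantees for mixed manna. If there are $k$ item types, a cyclic rule is always EF$\lceil k/2\rceil$. If the agents \emph{agree after scaling}, a greedy rule is always EF1 and Pareto optimal. They close by asking for broader classes with online EF1, particularly together with Pareto optimality.

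These are sufficient conditions, and they do not say what makes a class of valuations easy. For example, if each of $n$ agents uses $s$ different values, there can be $s^n$ item types. Counting types then suggests that each additional agent raises the degree of the envy bound in $s$. This leads to the following questions.
\begin{quote}
\emph{Given the set of value vectors that items may have, how much envy must an online rule accept? For which sets can it maintain EF1, EF$\ell$, or EF1 with Pareto optimality?}
\end{quote}

\subsection{Our Results}

Two agents \emph{share} an item if both value it positively, or if all agents value it negatively. Their \emph{ratio} on a shared item $o$ is $v_i(o)/v_j(o)$. Given a domain of possible value vectors, let $\kappa$ be the largest number of distinct ratios of any one pair of agents.

\paragraph{Tight envy bounds.}
Fix $n$ and $\rho$, and consider any domain whose nonzero values have absolute value in $[1,\rho]$. Our main result is that the least envy a deterministic online rule can guarantee on an unbounded stream is $\Theta(\kappa)$. On streams of at most $T$ items it is $\Theta(\kappa_T)$, where $\kappa_T$ is the largest $k\le T$ such that some pair has $k$ ratios whose logarithms are pairwise at least $k/T$ apart (Theorem~\ref{thm:main}). The constants depend only on $n$ and $\rho$.

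Thus, up to these constants, a domain is exactly as hard as its hardest pair of agents. With $s$ values per agent the envy is $O(s^2)$, however close together those values are. The upper bound does not follow by handling the pairs separately, since one assignment changes the recipient's comparison with every other agent. Its constant is exponential in $n$, and we make no claim about the running time of the rule.

The lower bound also shows that, for all $n\ge2$ and $k\ge1$, no deterministic online rule improves on EF$\lceil k/2\rceil$ for all sets of $k$ types (Corollary~\ref{cor:types}).

\paragraph{Scale-closed domains.}
A domain is \emph{scale-closed} if an allowed item may come in any positive size. On such a domain, EF1 can be maintained online if and only if $\kappa\le1$ (Theorem~\ref{thm:ef1}). This condition is strictly weaker than agreement after scaling, and the rule needs no advance information. Moreover, EF$\ell$ can be maintained for some $\ell$ if and only if $\kappa$ is finite. For fixed $n$ and a fixed upper bound on the ratios, the best $\ell$ is $\Theta(\kappa)$ (Theorem~\ref{thm:efl}). The impossibility statements also hold for randomized rules on sequences fixed in advance.

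\paragraph{Pareto optimality.}
For an arbitrary domain, EF1 and Pareto optimality can be maintained online if and only if the domain satisfies agreement after scaling (Theorem~\ref{thm:po}). On any other domain, Pareto optimality is incompatible with maintaining EF$\ell$, for every $\ell$, even if the whole sequence is known. Hence the class of \citet{choi2026} cannot be enlarged by allowing more value vectors.

\subsection{Related Work}

\paragraph{Restricted valuations.}
Our starting point is \citet{choi2026}. Their rules extend results of \citet{elkind2025} for two item types and for generalized binary values, and their greedy choice is related to a rule of \citet{aleksandrov2020}. Online allocation with binary values goes back to \citet{aleksandrov2015}. The positive half of Theorem~\ref{thm:ef1} adapts the EF1 proof of \citet{choi2026}. For goods, our rule compares an item's value with the agent's accumulated utility, as the pacing rule of \citet{gao2021} does.

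\paragraph{Online envy.}
For unrestricted values in $[0,1]$ and fixed $n$, \citet{benade2018} give a deterministic rule with envy $\widetilde O(\sqrt T)$ and a lower bound of $\Omega(T^{r/2})$ for each $r<1$. The adversary in our Lemma~\ref{lem:adversary} is a variant of theirs that works with any prescribed set of ratios. Randomized rules on sequences fixed in advance can have much smaller additive envy \citep{halpern2025}, and they can be approximately EF$\ell$ \citep{cohen2026}. Our additive lower bounds do not concern that model. \citet{zeng2020} show that small envy conflicts with efficiency, and our proof of Theorem~\ref{thm:po} uses long runs of identical items in the same spirit.

\paragraph{Known arrival sequences.}
If the sequence is known, EF1 can be maintained for two agents but not for three \citep{he2019}. \citet{elkind2025} show that it can conflict with Pareto optimality already for two agents. \citet{chen2026} obtains proportionality, maximin share, and approximate EF1 guarantees in this model.

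\paragraph{Techniques.}
Keeping a vector inside a convex set is the method of balancing games \citep{spencer1977,barany1979}. For two agents, our invariant is essentially a one-sided version of the zonotope in B\'ar\'any's work. Weighting ordered pairs and then solving flow-balance equations is familiar from regret matching \citep{hart2000}. Our additions are the curvature estimate in Lemma~\ref{lem:scales} and the argument in Lemma~\ref{lem:step} that some indivisible assignment preserves the invariant with no loss.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents, with $n\ge2$. One item arrives in each round, and valuations are additive. The \emph{type} of an item $o$ is the vector $v=(v_1(o),\dots,v_n(o))$. A \emph{domain} is a set $D\subseteq\R^n$, and a sequence \emph{from} $D$ is a finite sequence of items with types in $D$. Repetitions are allowed.

For an allocation $(A_1,\dots,A_n)$, the envy of $i$ toward $j$ is
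\[
E_{ij}:=v_i(A_j)-v_i(A_i).
\]
The allocation is \emph{EF$\ell$} if, for all $i\ne j$, one can make $E_{ij}\le0$ by deleting at most $\ell$ items in total from $A_i$ and $A_j$. It is \emph{Pareto optimal} if no reallocation of the same items helps some agent and harms none.

An \emph{online rule} assigns each item irrevocably, without seeing later items. It may know $D$ and the horizon, and it is deterministic unless we say otherwise. It \emph{maintains} a property on $D$ if the property holds after every item of every sequence from $D$. For $T\in\{1,2,\dots,\infty\}$, let $\Env_T(D)$ be the infimum, over online rules, of the supremum of $\max_{i\ne j}E_{ij}$ over all sequences from $D$ with at most $T$ items.

The agents \emph{involved} in a type $v$ are
\[
S(v):=\begin{cases}
N&\text{if $v_i<0$ for all $i$},\\
\{i: v_i>0\}&\text{otherwise}.
\end{cases}
\]
We call $v$ a \emph{chore} in the first case, and a \emph{good} if some $v_i$ is positive. This is the \emph{sign} of $v$.

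\begin{definition}[Ratios]
For $i\ne j$, let $R_{ij}:=\{v_i/v_j: v\in D,\ i,j\in S(v)\}$, a set of positive numbers. Let $\kappa(D):=\max_{i\ne j}|R_{ij}|$. For finite $T$, let $\kappa_T(D)$ be the largest integer $k\le T$ such that some $R_{ij}$ contains $k$ numbers whose natural logarithms are pairwise at least $k/T$ apart. Let $\kappa_\infty(D):=\kappa(D)$.
\end{definition}

\begin{definition}[Domains]
A domain $D$ has \emph{range} $\rho$ if $1\le|v_i|\le\rho$ for all $v\in D$ and $i\in S(v)$. It is \emph{scale-closed} if $sv\in D$ whenever $v\in D$ and $s>0$. It satisfies \emph{agreement after scaling} \citep{choi2026} if there are $c_1,\dots,c_n>0$ such that, for each $v\in D$, the number $v_i/c_i$ is the same for all $i\in S(v)$.
\end{definition}

Our rules use three simple facts. First, an item with $S(v)=\varnothing$ can be given to an agent who values it at zero, and this raises no envy. We always do so. Second, if the items are split into classes, then envies add over the classes, and so do the numbers of deletions needed. Third, a class whose items have the same sign and the same set $S(v)=S$, and are allocated within $S$, creates positive envy only between members of $S$.

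Our impossibility proofs use the following lemma.

\begin{lemma}\label{lem:copies}
Fix a sequence, a type $v$, and integers $\ell,M$. If $L$ is large enough, then every EF$\ell$ allocation of the sequence followed by $L$ copies of $v$ gives each agent in $S(v)$ at least $M$ of these copies.
\end{lemma}

\begin{proof}
Some agent $h$ holds at least $L/n$ copies. Suppose $i\in S(v)$ holds fewer than $M$. Then $E_{ih}$ (for a good) or $E_{hi}$ (for a chore) is at least a positive constant times $L$, minus a constant. The effect of $\ell$ deletions is bounded independently of $L$.
\end{proof}

Throughout, $x_+:=\max\{x,0\}$, and $C$ denotes an absolute constant that may differ between statements.

\section{Few Value Ratios}\label{sec:upper}

A domain with $\kappa$ ratios per pair can contain on the order of $\kappa^{n-1}$ non-proportional types, even when all values lie in $[1,2]$. A rule that balances each type separately pays for all of them. The following theorem pays only for the ratios.

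\begin{theorem}\label{thm:core}
If $D\subseteq[1,2]^n$ or $D\subseteq[-2,-1]^n$, and $\kappa(D)$ is finite, then an online rule maintains $E_{ij}\le C^n\kappa(D)$ for all $i\ne j$.
\end{theorem}

Let $W$ be the set of vectors $w=(w_{ij})_{i\ne j}$ with positive entries, and write $\langle w,E\rangle=\sum_{i\ne j}w_{ij}E_{ij}$. The rule maintains
\begin{equation}\label{eq:inv}
\langle w,E\rangle\le\Psi(w)\qquad\text{for all }w\in W,
\end{equation}
for a function $\Psi$ defined below. Giving an item of type $v$ to agent $h$ raises the left-hand side by
\[
G_h(w):=\sum_{i\ne h}w_{ih}v_i-v_h\sum_{j\ne h}w_{hj}.
\]

To motivate the construction, choose scales $c_i>0$ so that the flow $w_{ij}c_i$ from $i$ to $j$ is balanced at every agent. Then $G_h(w)=v_h\sum_{i\ne h}w_{ih}(v_i/v_h-c_i/c_h)$. Each term of the sum depends on the item only through one ratio, and if $h$ maximizes $v_h/c_h$, no term contributes positively to $G_h(w)$. However, these scales can be extremely sensitive to small weights. We therefore reduce the flow from $i$ to $j$ when $c_j>2c_i$. Let
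\[
q(s):=(s-2)_+^3,\qquad \theta(x,y):=x\bigl(1-q(y/x)\bigr),
\]
and require
\begin{equation}\label{eq:balance}
B_j(w,c):=\sum_{i\ne j}w_{ij}\theta(c_i,c_j)-\sum_{i\ne j}w_{ji}\theta(c_j,c_i)=0\qquad\text{for all }j\in N.
\end{equation}
Define also
\[
H(w):=\sum_{i\ne j}w_{ij}\ln\frac{n(n-1)w_{ij}}{\|w\|_1}.
\]
This function is convex and homogeneous of degree one, and $0\le H(w)\le2\|w\|_1\ln n$.

\begin{lemma}\label{lem:scales}
For each $w\in W$, system~\eqref{eq:balance} has a unique positive solution $c=c(w)$ with $c_1=1$, and $c_i/c_j\le3^{n-1}$ for all $i,j$. Moreover, there is a positive $K\le C^n$ such that $KH+F$ and $KH-F$ are convex on $W$ whenever $F$ is one of the functions
\[
w\mapsto w_{ij}\,c_i/c_j\qquad\text{or}\qquad w\mapsto w_{ij}\,q(c_j/c_i).
\]
\end{lemma}

Let $\sigma=1$ if $D$ consists of goods and $\sigma=-1$ if it consists of chores. Let $\F$ be the family of \emph{tests}
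\[
\varphi_{ij,r}(w):=\sigma w_{ij}\Bigl(r-\frac{c_i}{c_j}\Bigr)\quad(i\ne j,\ r\in R_{ij}),
\qquad
\chi_{ij}(w):=w_{ij}\,q\Bigl(\frac{c_j}{c_i}\Bigr)\quad(i\ne j),
\]
where $c=c(w)$. There are at most $n^2(\kappa(D)+1)$ tests. Define
\[
\Psi(w):=2n\sum_{\varphi\in\F}\bigl(\varphi(w)_++KH(w)\bigr).
\]

\begin{algorithm}[t]
\caption{Online allocation with few value ratios}\label{alg:core}
\begin{algorithmic}[1]
\STATE start with empty bundles
\FOR{each arriving item}
\STATE give it to the smallest-label agent $h$ with $\langle w,E\rangle+G_h(w)\le\Psi(w)$ for all $w\in W$
\STATE update $E$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
If~\eqref{eq:inv} holds and an item with type in $D$ arrives, then some agent satisfies the condition in Algorithm~\ref{alg:core}.
\end{lemma}

The proof supposes that every agent is ruled out by some weight vector, and adds these $n$ vectors after a suitable normalization. The scales of the sum single out one agent, and her tests show that~\eqref{eq:inv} was already violated at the sum. Both lemmas and Theorem~\ref{thm:core} are proved in Appendix~\ref{app:upper}.

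\section{Tight Bounds for Every Horizon}\label{sec:tight}

The matching lower bound needs only one pair of agents. The adversary tracks the difference of their two envies and chooses the next ratio as a function of that difference. Either the difference becomes large, or it moves back and forth and the sum of the two envies grows.

\begin{lemma}\label{lem:adversary}
Let $v^1,\dots,v^k$ be types with $i,j\in S(v^a)$ and $1\le|v_i^a|,|v_j^a|\le\rho$ for all $a$. Suppose the numbers $\ln(v_i^a/v_j^a)$ are pairwise at least $\varepsilon>0$ apart, and let $0<\lambda<2$. An adversary using only these types can ensure the following. By the time $i$ and $j$ have together received $M\ge1$ items, $\max\{E_{ij},E_{ji}\}$ has at some point been at least
\[
\min\Bigl\{\frac{k\lambda}{2(1+\rho)},\ \frac{M\varepsilon(2-\lambda)}{4\rho}\Bigr\}.
\]
The adversary changes the type it presents only after $i$ or $j$ receives an item.
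\end{lemma}

For the upper bound, we round the values and split the items into classes to which Theorem~\ref{thm:core} applies. Together, the two arguments give our main result.

\begin{theorem}\label{thm:main}
For every domain $D$ of range $\rho$ and every $T\in\{1,2,\dots,\infty\}$,
\[
\frac{\kappa_T(D)}{8n\rho^2}\ \le\ \Env_T(D)\ \le\ \rho\,\bigl(C\log_2(2\rho)\bigr)^n\,\kappa_T(D).
\]
\end{theorem}

Fix $n$ and $\rho$. The theorem says that envy can be kept bounded exactly when every pair has finitely many ratios. For infinite sets of ratios it gives the growth rate. Suppose that the largest $\varepsilon$-separated set of log-ratios of any pair has size $\Theta(\varepsilon^{-d})$ as $\varepsilon\to0$, where $0<d\le1$. Then
\[
\Env_T(D)=\Theta\bigl(T^{d/(1+d)}\bigr).
\]
In particular, the rate is $\sqrt T$ as soon as the ratios of a single pair fill an interval.

\begin{corollary}\label{cor:types}
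If an online rule maintains EF$\ell$ on $k$ types as in Lemma~\ref{lem:adversary}, then $\ell\ge k/(\rho(1+\rho))$. Consequently, for all $n\ge2$ and $k\ge1$, there are $k$ types of goods on which no online rule maintains EF$\ell$ with $\ell<\lceil k/2\rceil$.
\end{corollary}

The proofs appear in Appendix~\ref{app:tight}.

\section{Scale-Closed Domains}\label{sec:cones}

We now allow items of arbitrary size. Additive envy is then unbounded as soon as two agents share an item, so we measure fairness by the number of deletions.

\begin{algorithm}[t]
\caption{Online allocation with one ratio per pair}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE start with empty bundles
\FOR{each arriving item $o$, of type $v$}
\IF{$S(v)=\varnothing$}
\STATE give $o$ to an agent who values it at zero
\ELSE
\STATE give $o$ to an agent $h\in S(v)$ that minimizes $v_h(A_h)/v_h(o)$
\ENDIF
\ENDFOR
\end{algorithmic}
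\end{algorithm}

\begin{theorem}\label{thm:ef1}
Algorithm~\ref{alg:greedy} maintains EF1 on every domain $D$ with $\kappa(D)\le1$. If $D$ is scale-closed and $\kappa(D)\ge2$, then no online rule maintains EF1 on $D$.
\end{theorem}

Thus a single rule, which needs no scales as input, works on every scale-closed domain on which any rule works. The condition $\kappa(D)\le1$ does not imply agreement after scaling. For example, the positive multiples of $(2,1,0)$, $(0,2,1)$, and $(1,0,2)$ have one ratio per pair, but scales for them would have to satisfy $c_1=2c_2=4c_3=8c_1$. Scale-closedness cannot be dropped from the second statement, because any two types admit an online EF1 rule \citep{choi2026}.

\begin{theorem}\label{thm:efl}
Let $D$ be scale-closed. Let $\ell^*$ be the least $\ell$ such that an online rule maintains EF$\ell$ on $D$, with $\ell^*=\infty$ if there is none.
\begin{enumerate}
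\item[(i)] $\ell^*$ is finite if and only if $\kappa(D)$ is finite.
\item[(ii)] If all ratios of $D$ are at most $\rho$, where $\rho\ge1$, then
\[
\frac{\kappa(D)}{12\log_2(2\rho)}\ \le\ \ell^*\ \le\ \bigl(C\log_2(2\rho)\bigr)^n\kappa(D).
\]
\end{enumerate}
\end{theorem}

The rule for part (ii) runs one copy of Algorithm~\ref{alg:core} for each order of magnitude. It also keeps the largest items seen so far evenly distributed, so that deleting a few of them outweighs the envy of all these copies.

On a scale-closed domain, an unsuccessful attack can be repeated with much larger items. Randomization therefore does not help.

\begin{corollary}\label{cor:random}
Let $D$ be scale-closed, and suppose that EF$\ell$ is ruled out on $D$ by Theorem~\ref{thm:ef1} or Theorem~\ref{thm:efl}. For every randomized online rule and every $\delta>0$, there is a fixed sequence from $D$ on which the rule is EF$\ell$ after every item with probability less than $\delta$.
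\end{corollary}

The proofs appear in Appendix~\ref{app:cones}.

\section{Limits of Pareto Optimality}\label{sec:po}

Maintaining EF1 on a scale-closed domain requires consistency within each pair. Pareto optimality requires consistency around every cycle of agents, and this holds with no assumption on the domain.

\begin{theorem}\label{thm:po}
For every domain $D\subseteq\R^n$, the following are equivalent.
\begin{enumerate}
\item[(i)] $D$ satisfies agreement after scaling.
\item[(ii)] Algorithm~\ref{alg:greedy} maintains EF1 and Pareto optimality on $D$.
\item[(iii)] There is an $\ell$ such that every sequence from $D$ has a Pareto optimal allocation whose restriction to each prefix is EF$\ell$.
\end{enumerate}
\end{theorem}

The implication from (i) to (ii) is the theorem of \citet{choi2026}, except that the scales need not be supplied. For the converse, a long run of one type forces every involved agent to take many copies. If the ratios around some cycle are inconsistent, those copies can later be traded to everyone's advantage. The proof appears in Appendix~\ref{app:po}.

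\section{Conclusion}

For a fixed number of agents and a fixed range of values, the ratios of the hardest pair determine the optimal deterministic online envy up to a constant factor, on every domain and for every horizon. On scale-closed domains, the same ratios decide whether EF1 or any EF$\ell$ can be maintained. Adding Pareto optimality leaves exactly the domains with agreement after scaling.

Two questions remain. Can the factor in Theorem~\ref{thm:main} be made polynomial in $n$, with an efficient rule? And does the hardest pair still determine the optimal envy when nonzero values may be arbitrarily close to zero?

\newpage
\appendix
\section*{APPENDIX}

\section{Omitted Proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:scales}}

The function $\theta$ is twice continuously differentiable and homogeneous of degree one. With $s=y/x$,
\[
\partial_x\theta=1-q(s)+sq'(s)\ge1,\qquad \partial_y\theta=-q'(s)\le0.
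\]
Also $\sum_jB_j(w,c)=0$ for all $w$ and $c$.

\paragraph{Bounds and uniqueness.}
Let $c$ solve~\eqref{eq:balance}, and sort its entries. Suppose two consecutive entries have ratio greater than $3$, and split the agents there into a low set and a high set. Then $\theta(c_i,c_j)<0$ for low $i$ and high $j$, while $\theta(c_j,c_i)>0$. So the sum of $B_i$ over the low set is positive, a contradiction. Hence $c_i/c_j\le3^{n-1}$ for all $i,j$.

Let $c'$ be another solution. By homogeneity we may rescale it so that $c'\ge c$, with equality in some coordinate $j$. If $c'\ne c$, the monotonicity of $\theta$ and the positivity of $w$ give $B_j(w,c')>B_j(w,c)$, a contradiction. So solutions are unique up to scaling.

\paragraph{Linearization.}
At a solution $c$, let
\[
\alpha_{ij}:=w_{ij}c_i\,\partial_x\theta(c_i,c_j),\qquad
\beta_{ij}:=-w_{ij}c_j\,\partial_y\theta(c_i,c_j),\qquad
f_{ij}:=\alpha_{ij}+\beta_{ji}.
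\]
Then $f_{ij}\ge w_{ij}c_i$. Euler's identity gives $w_{ij}\theta(c_i,c_j)=\alpha_{ij}-\beta_{ij}$, so~\eqref{eq:balance} says that $f$ is a circulation: $\sum_if_{ij}=\sum_if_{ji}$ for each $j$. Put $u_i:=\ln c_i$. The derivative of $B_j$ with respect to $u$ in direction $\delta\in\R^n$ is
\[
(L\delta)_j:=\sum_{i\ne j}f_{ij}\delta_i-\delta_j\sum_{i\ne j}f_{ji}=\sum_{i\ne j}f_{ij}(\delta_i-\delta_j).
\]
We claim that
\begin{equation}\label{eq:L}
-\sum_j\delta_j(L\delta)_j=\frac12\sum_{i\ne j}f_{ij}(\delta_i-\delta_j)^2,
\qquad
f_{ij}|\delta_i-\delta_j|\le\|L\delta\|_1\quad\text{for all }i\ne j.
\end{equation}
The identity follows from $\sum f_{ij}\delta_i^2=\sum f_{ij}\delta_j^2$. For the inequality, fix $i\ne j$ and subtract a constant from $\delta$ so that $\delta_j=0$. Let $s_b\in\{-1,0,1\}$ be the sign of $\delta_b$. Since $f$ is a circulation,
\[
\|L\delta\|_1\ge-\sum_bs_b(L\delta)_b=\sum_{a\ne b}f_{ab}\bigl(|\delta_b|-s_b\delta_a\bigr)=\sum_{a\ne b}f_{ab}\bigl(|\delta_a|-s_b\delta_a\bigr).
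\]
Every term of the last sum is nonnegative, and the term $(a,b)=(i,j)$ equals $f_{ij}|\delta_i|$.

\paragraph{Existence and smoothness.}
By~\eqref{eq:L}, $L$ is injective on $\{\delta:\delta_1=0\}$, so it maps this space bijectively onto the vectors with sum zero. By the implicit function theorem, the set of $w\in W$ that have a solution is open, and the solution with $c_1=1$ is twice continuously differentiable in $w$. The set is also closed in $W$, because these solutions lie in the compact box $[3^{1-n},3^{n-1}]^n$. It contains the all-ones vector. As $W$ is connected, the set is all of $W$.

\paragraph{Curvature.}
In this paragraph, $X\lesssim Y$ means $X\le C^nY$. For an arc $e=(i,j)$, write $\nabla_eu:=u_j-u_i$ and $\theta_e:=\theta(c_i,c_j)$. The bounds on $c$ give $|\nabla_eu|\le n\ln3$, $|\theta_e|\lesssim1$, and $w_e\lesssim f_e$.

Move $w$ along a line $w+ty$, and let dots denote derivatives at $t=0$. Put $Y:=\sum_ey_e^2/w_e$. Since $B$ is linear in $w$, differentiating~\eqref{eq:balance} gives $L\dot u=-B(y,c)$. By~\eqref{eq:L},
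\[
\frac12\sum_ef_e(\nabla_e\dot u)^2=\sum_j\dot u_jB_j(y,c)=\sum_ey_e\theta_e\nabla_e\dot u .
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:first}
\sum_ew_e(\nabla_e\dot u)^2\lesssim Y
\qquad\text{and then}\qquad
\sum_e|y_e|\,|\nabla_e\dot u|\lesssim Y.
\end{equation}

For a twice continuously differentiable function $P$ of one variable, the second derivative of $w_eP(\nabla_eu)$ along the line is
\begin{equation}\label{eq:second}
2y_eP'\,\nabla_e\dot u+w_eP''\,(\nabla_e\dot u)^2+w_eP'\,\nabla_e\ddot u ,
\end{equation}
with $P'$ and $P''$ evaluated at $\nabla_eu$. Let $\tau(z):=1-q(\exp z)$. We have
\[
\frac{B_j(w,c)}{c_j}=\sum_ew_eP_{j,e}(\nabla_eu),
\]
where $P_{j,e}(z)$ equals $\exp(-z)\tau(z)$ if $e$ enters $j$, equals $-\tau(z)$ if $e$ leaves $j$, and is zero otherwise. This expression vanishes along the line, so the sum of~\eqref{eq:second} over $e$, with $P=P_{j,e}$, is zero.

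In that sum, the terms containing $\ddot u$ form the derivative of $B_j/c_j$ with respect to $u$ in direction $\ddot u$. Because $B_j=0$, they add up to $(L\ddot u)_j/c_j$. The other terms are $\lesssim Y$ in absolute value by~\eqref{eq:first}, since $|P_{j,e}'|,|P_{j,e}''|\lesssim1$ on $[-n\ln3,n\ln3]$. Hence $\|L\ddot u\|_1\lesssim Y$, and~\eqref{eq:L} gives
\[
w_e|\nabla_e\ddot u|\lesssim Y\qquad\text{for every arc }e.
\]

Each function $F$ in the lemma has the form $w_eP(\nabla_eu)$, with $P(z)=\exp(-z)$ or $P(z)=q(\exp z)$. All three terms of~\eqref{eq:second} have now been bounded. So there is $K\le C^n$ such that the Hessian of $F$ satisfies
\[
|F''(w)[y,y]|\le K\sum_e\frac{y_e^2}{w_e}\qquad\text{for all $w\in W$ and all $y$}.
\]
Multiplying $w$ by a positive constant does not change $c$. Thus $F$ is homogeneous of degree one, and $w$ lies in the kernel of $F''(w)$. We may therefore replace $y$ on the right by $y-\mu w$, where $\mu=\sum_ey_e/\|w\|_1$. This gives
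\[
|F''(w)[y,y]|\le K\Bigl(\sum_e\frac{y_e^2}{w_e}-\frac{(\sum_ey_e)^2}{\|w\|_1}\Bigr)=KH''(w)[y,y].
\]
So $KH+F$ and $KH-F$ are convex. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Let $v$ be the type of the arriving item. For each agent $h$, let $\F_h\subseteq\F$ consist of the tests $\varphi_{ih,\,v_i/v_h}$ for $i\ne h$, together with the tests $\chi_{ih}$ for $i\ne h$ in the case of goods, or the tests $\chi_{hi}$ for $i\ne h$ in the case of chores. We establish three facts.

\paragraph{(a) For all $h$ and $w$, we have $G_h(w)\le2\sum_{\varphi\in\F_h}\varphi(w)_+$.}
Dividing the equation $B_h(w,c)=0$ by $c_h$ gives
\[
\sum_{i\ne h}w_{hi}=\sum_{i\ne h}\Bigl(w_{ih}\frac{c_i}{c_h}-\frac{c_i}{c_h}\chi_{ih}(w)+\chi_{hi}(w)\Bigr).
\]
Therefore
\[
G_h(w)=|v_h|\sum_{i\ne h}\Bigl(\varphi_{ih,\,v_i/v_h}(w)+\sigma\frac{c_i}{c_h}\chi_{ih}(w)-\sigma\chi_{hi}(w)\Bigr).
\]
The claim follows because $|v_h|\le2$, the tests $\chi$ are nonnegative, and $\chi_{ih}(w)>0$ only if $c_i/c_h<1/2$.

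\paragraph{(b) For every $w$ there is an $h$ with $\varphi(w)\le0$ for all $\varphi\in\F_h$.}
Let $h$ maximize $v_h/c_h$. For goods, $v_i/v_h\le c_i/c_h$ for all $i$. This gives $\varphi_{ih,\,v_i/v_h}(w)\le0$ and $c_h/c_i\le2$, so $\chi_{ih}(w)=0$. For chores, $v_i/v_h\ge c_i/c_h$ for all $i$. This gives $\varphi_{ih,\,v_i/v_h}(w)\le0$ and $c_i/c_h\le2$, so $\chi_{hi}(w)=0$.

\paragraph{(c) For each test $\varphi$, the function $\varphi_++KH$ is subadditive.}
Up to sign and a linear term, $\varphi$ is one of the functions in Lemma~\ref{lem:scales}. So $\varphi_++KH=\max\{\varphi+KH,\,KH\}$ is convex. It is also homogeneous of degree one, and hence subadditive. The same holds for $H$.

\medskip
Now suppose that no agent satisfies the condition. Then for each $h$ there is $w^h\in W$ with
\[
\langle w^h,E\rangle+G_h(w^h)>\Psi(w^h).
\]
By~\eqref{eq:inv}, $G_h(w^h)>0$, so we may rescale $w^h$ to make $G_h(w^h)=1$. Let $\bar w:=\sum_hw^h$. Adding the $n$ inequalities and applying~\eqref{eq:inv} to $\bar w$ gives
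\begin{equation}\label{eq:defect}
\sum_h\Psi(w^h)-\Psi(\bar w)<n.
\end{equation}
Let $g$ be the agent that (b) provides for $\bar w$. By (c), every test contributes a nonnegative amount to the left-hand side of~\eqref{eq:defect}. A test $\varphi\in\F_g$ has $\varphi(\bar w)_+=0$, so by the subadditivity of $H$ it contributes at least $2n\,\varphi(w^g)_+$. By (a), the left-hand side is therefore at least $nG_g(w^g)=n$. This contradicts~\eqref{eq:defect}. \qed

\subsection{Proof of Theorem~\ref{thm:core}}

We may assume that $D$ is nonempty, so $\kappa(D)\ge1$. Initially $E=0$ and $\Psi\ge0$. By Lemma~\ref{lem:step}, Algorithm~\ref{alg:core} is well defined and maintains~\eqref{eq:inv}. The bounds on $c$, $K$, $H$, and the number of tests give $\Psi(w)\le C^n\kappa(D)\|w\|_1$. Letting $w$ tend to the unit vector of the pair $(i,j)$ in~\eqref{eq:inv} yields $E_{ij}\le C^n\kappa(D)$. \qed

\section{Omitted Proofs from Section~\ref{sec:tight}}\label{app:tight}

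\subsection{Proof of Lemma~\ref{lem:adversary}}

Let $r_a:=v_i^a/v_j^a\in[1/\rho,\rho]$ and $s_a:=(r_a-1)/(r_a+1)$, and number the types so that $s_1>\dots>s_k$. Then $|s_a|\le(\rho-1)/(\rho+1)$. The derivative of $(r-1)/(r+1)$ with respect to $\ln r$ is $2r/(1+r)^2$, which is at least $1/(2\rho)$ on this range. So consecutive $s_a$ differ by at least $\varepsilon/(2\rho)$.

Cut $I:=[-k\lambda/2,k\lambda/2]$ into $k$ intervals of length $\lambda$, numbered from the left. Let $g$ be the continuous concave function with $g(0)=0$ that has slope $s_a$ on the $a$th interval and continues linearly outside $I$. Put
\[
z:=E_{ij}-E_{ji},\qquad y:=E_{ij}+E_{ji}.
\]
While $z\in I$, the adversary presents $v^a$, where $a$ is the first interval containing $z$. It stops if $z$ leaves $I$.

An item given to a third agent changes neither $y$ nor $z$. An item given to $i$ or $j$ changes $z$ by $\Delta=\pm(|v_i^a|+|v_j^a|)$ and changes $y$ by $s_a\Delta$. By concavity, $y-g(z)$ does not decrease. Since $|\Delta|\ge2$, the new value of $z$ lies at least $2-\lambda$ beyond the $a$th interval. If it is still in $I$, then $y-g(z)$ has increased by at least $(2-\lambda)\varepsilon/(2\rho)$.

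Finally, the bound on the slopes gives $g(z)+|z|\ge2|z|/(1+\rho)$, so
\[
\max\{E_{ij},E_{ji}\}=\frac{y+|z|}{2}\ge\frac{y-g(z)}{2}+\frac{|z|}{1+\rho}.
\]
Both terms on the right are nonnegative. If $z$ leaves $I$, the second gives the first bound in the lemma. Otherwise the first gives the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

If $\kappa(D)=0$, each item involves at most one agent, and giving it to her creates no envy. So assume $\kappa(D)\ge1$, which implies $\kappa_T(D)\ge1$.

\paragraph{Upper bound for $T=\infty$.}
We may assume that $\kappa(D)$ is finite. Classify the items by their sign, by $S(v)$, and by the integers $\lfloor\log_2|v_i|\rfloor$ for $i\in S(v)$. There are at most $2(\log_2\rho+2)^n$ classes. A class with one involved agent goes to that agent. In any other class, dividing each involved agent's values by a power of two, at most $\rho$, brings their absolute values into $[1,2]$. Each pair still has at most $\kappa(D)$ ratios. Apply Theorem~\ref{thm:core} to each class, among its involved agents, and add the bounds.

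\paragraph{Upper bound for finite $T$.}
Let $k:=\kappa_T(D)$. An item given to an involved agent raises each envy by at most $\rho$, which settles the case $k=T$. Otherwise let $\varepsilon:=(k+1)/T$. For each pair, a maximal set of log-ratios that are pairwise at least $\varepsilon$ apart has at most $k$ points. Every log-ratio of the pair is at distance less than $\varepsilon$ from one of these points.

For each type $v$ and each $i\in S(v)$, round $\ln|v_i|$ down to a multiple of $\varepsilon$, keeping the sign of $v_i$. The rounded domain has range $\rho$. Each of its log-ratios is a multiple of $\varepsilon$ at distance less than $2\varepsilon$ from one of the chosen points. So it has at most $4k$ ratios per pair. Run the rule for $T=\infty$ on the rounded items. Rounding changes each value by at most $\varepsilon\rho$, and hence each envy by at most $\varepsilon\rho T\le2\rho k$. The bound follows.

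\paragraph{Lower bound.}
Since $\kappa_T(D)\to\kappa(D)$ as $T\to\infty$, it suffices to treat finite $T$. Let $k:=\kappa_T(D)$, and take agents $i,j$ and $k$ types that witness this value. At least $k/2$ of these types have the same sign. Run the adversary of Lemma~\ref{lem:adversary} on them, with $\lambda=1$ and $\varepsilon=k/T$, for at most $T$ items. If it stops early, some envy is at least $k/(4(1+\rho))$, which suffices. Otherwise let $M$ be the number of items received by $i$ and $j$.

If $M\ge T/(2n\rho)$, the lemma gives envy at least
\[
\min\Bigl\{\frac{k}{4(1+\rho)},\ \frac{k}{8n\rho^2}\Bigr\}=\frac{k}{8n\rho^2}.
\]
If $M<T/(2n\rho)$, let $h$ be an agent with at least $T/n$ items. Then $E_{ih}$ (for goods) or $E_{hi}$ (for chores) is at least $T/n-M\rho\ge T/(2n)\ge k/(2n)$. \qed

\subsection{Proof of Corollary~\ref{cor:types}}

A rule that maintains EF$\ell$ keeps $E_{ij}$ and $E_{ji}$ at most $\ell\rho$. The adversary repeats a type until $i$ or $j$ receives it, and by Lemma~\ref{lem:copies} this eventually happens. So either the adversary stops or $M$ grows without bound. In both cases $\ell\rho\ge k\lambda/(2(1+\rho))$. Letting $\lambda\to2$ proves the first statement.

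For the second, choose $\rho>1$ with $k/(\rho(1+\rho))>(k-1)/2$, and take $k$ distinct types $(r,1,\dots,1)$ with $r\in[1,\rho]$. Then $\ell>(k-1)/2$, that is, $\ell\ge\lceil k/2\rceil$. \qed

\section{Omitted Proofs from Section~\ref{sec:cones}}\label{app:cones}

\subsection{Proof of Theorem~\ref{thm:ef1}}

\paragraph{The rule.}
Suppose that $\kappa(D)\le1$, and that an item $o$ involving distinct agents $i$ and $j$ arrives. Their only ratio is $r=v_i(o)/v_j(o)$. Every $x\in A_j$ satisfies $v_i(x)\le r\,v_j(x)$. Indeed, equality holds if $x$ involves both agents, and otherwise $v_i(x)\le0\le v_j(x)$. Hence
\[
v_i(A_j)\le v_i(o)\,\frac{v_j(A_j)}{v_j(o)}.
\]
Let $h$ be the recipient. If $o$ is a good, this inequality and the choice of $h$ give $v_i(A_h)\le v_i(A_i)$ for every involved $i$. If $o$ is a chore, then $v_h(o)<0$, and they give $v_h(A_j)\le v_h(A_h)$ for every $j$. In both cases, every envy that the assignment raises was nonpositive before it, and is removed by deleting $o$. For every other ordered pair, the previous deletion still works. By induction, the rule maintains EF1.

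\paragraph{The impossibility.}
Suppose that a rule maintains EF1 on $D$, and that $u,u'\in D$ give agents $i$ and $j$ different ratios. A \emph{stage} with parameters $(v,M,\delta)$, where $v\in\{u,u'\}$ and $M>|\delta|$, runs as follows. Present copies of $Mv$ until $i$ or $j$ receives one. If it is $i$, present copies of $(M+\delta)v$ until $j$ receives one. If it is $j$, present copies of $(M-\delta)v$ until $i$ receives one.

Choose $M$ so large that, for every $h\in S(v)$, the number $(M-|\delta|)|v_h|$ exceeds the total absolute value to $h$ of all earlier items. Then no agent $h$ can hold two items of the stage while some $g\in\{i,j\}$ holds none. Otherwise $E_{gh}$ (for a good) or $E_{hg}$ (for a chore) would remain positive after any one deletion. So the stage ends within $n$ items, each of $i$ and $j$ receives exactly one of them, and $(E_{ij},E_{ji})$ changes by $\delta(v_i,-v_j)$.

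The vectors $(u_i,-u_j)$ and $(u'_i,-u'_j)$ are linearly independent. So a stage with $u$ and a stage with $u'$, with suitable values of $\delta$, produce $E_{ij}=E_{ji}=1$. Begin a third stage with $\delta=0$, and stop when the first of $i,j$ receives an item. This raises one of their two envies. Deleting the new item leaves that envy equal to $1$, and deleting an earlier item leaves it positive by the choice of $M$. This contradicts EF1.

Since each stage has at most $n$ items, the three values of $M$ can be fixed in advance. The argument therefore uses only finitely many types. \qed

\subsection{Proof of Theorem~\ref{thm:efl}}

Write $\kappa=\kappa(D)$. If $\kappa=0$ then $\ell^*=0$, so assume $\kappa\ge1$.

\paragraph{Lower bound in (ii).}
The interval $[1/\rho,\rho]$ is covered by at most $2\log_2(2\rho)$ intervals of the form $[a,2a]$. Suppose one of them contains $k$ ratios of a pair $i,j$. Scale the corresponding types so that $|v_j|=1$. Dividing all of agent $i$'s values by $a$ does not affect EF$\ell$, and brings $|v_i|$ into $[1,2]$. Corollary~\ref{cor:types} then gives $\ell^*\ge k/6$. The bound follows by the pigeonhole principle, also when $\kappa=\infty$.

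\paragraph{Upper bound in (ii).}
We may assume that $\kappa$ is finite. For a type $v$ with $S(v)\ne\varnothing$, let $a:=\min S(v)$. Its \emph{level} is $m:=\lfloor\log_2|v_a|\rfloor$, and its \emph{offsets} are $b_i:=\lfloor\log_2|v_i|\rfloor-m$ for $i\in S(v)$. Classify the items by sign, by $S(v)$, and by the offsets. As $|b_i|\le\log_2\rho+1$, there are at most $2(2\log_2\rho+4)^n$ classes. It suffices to maintain EF$16\Lambda$ in each class with at least two involved agents, where $\Lambda$ is the bound of Theorem~\ref{thm:core} rounded up to an integer.

Fix a class, and divide agent $i$'s values by $2^{b_i}$. Each involved agent now has absolute value in $[2^m,2^{m+1})$ for every item of level $m$. Give each involved agent $4\Lambda$ \emph{slots}, initially empty. An arriving item of level $m$ is treated as follows.
\begin{enumerate}
\item If some slot is empty, the item is placed there and given to the slot's owner.
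\item Otherwise let $m_0$ be the minimum level of the items in the slots. If $m>m_0$, the item displaces an item of level $m_0$ and is given to the owner of that slot. The displaced item remains in its owner's bundle.
\item If $m\le m_0$, the item is passed to a copy of Algorithm~\ref{alg:core} reserved for level $m$, with values divided by $2^m$.
\end{enumerate}
While a slot is empty, each bundle has at most $4\Lambda$ items, so the allocation is EF$4\Lambda$. From then on $m_0$ never decreases. The items handled in step~3 thus contribute at most $\sum_{m\le m_0}\Lambda2^m=2\Lambda2^{m_0}$ to any envy. The items displaced from one slot have strictly increasing levels, all at most $m_0$.

Consider $E_{ij}$ for a class of goods. For each slot of $j$, delete its current item and the last three items displaced from it, or all of them if there are fewer. This is at most $16\Lambda$ deletions. The other items displaced from that slot have distinct levels at most $m_0-3$, so their total value is at most $2^{m_0-1}$. Over all slots of $j$, this is at most $2\Lambda2^{m_0}$. The current items in the slots of $i$ are worth at least $4\Lambda2^{m_0}$. The remaining envy is therefore at most zero. For a class of chores, delete from the slots of $i$ and count the current items in the slots of $j$. The same estimates apply.

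\paragraph{Part (i).}
If $\kappa$ is finite, the ratios are bounded and (ii) applies. Suppose $\kappa$ is infinite. Then some pair $i,j$ has infinitely many ratios on types of one sign. If these ratios lie in a compact subset of $(0,\infty)$, one interval $[a,2a]$ contains infinitely many of them, and the lower bound argument above gives $\ell^*=\infty$.

Otherwise, suppose a rule maintains EF$\ell$ with $\ell\ge1$. Choose $L:=2^{2\ell+1}-1$ of these ratios with $r_{a+1}\ge(\ell+1)^2r_a$, and scale their types so that
\[
|v_i^a|=r_a^{1/2},\qquad |v_j^a|=r_a^{-1/2}.
\]
The adversary performs $2\ell+1$ steps of binary search on $\{1,\dots,L\}$. In each step it presents the middle remaining type until $i$ or $j$ receives it, which happens by Lemma~\ref{lem:copies}. For goods, it keeps the larger indices if $i$ receives the item and the smaller indices if $j$ does. For chores it does the opposite.

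At the end, one of the two agents has at least $\ell+1$ items and the other has at most $\ell$. For goods, all of $i$'s indices are smaller than all of $j$'s. So each of the two values every item of the other at least $\ell+1$ times as much as any item of her own. The agent with fewer items is still envious after any $\ell$ deletions. For chores, each finds every item of her own at least $\ell+1$ times as costly as any item of the other. The agent with more items is still envious after any $\ell$ deletions. Both cases contradict EF$\ell$. \qed

\subsection{Proof of Corollary~\ref{cor:random}}

Each impossibility proof above gives a finite set $D'\subseteq D$ on which no online rule maintains EF$\ell$. By K\H{o}nig's lemma, there is an $L$ such that every online rule violates EF$\ell$ on some sequence from $D'$ of length at most $L$. There are finitely many allocations of such sequences. Hence there is $\mu>0$ such that each of these violations has a pair whose envy is at least $\mu$ after any $\ell$ or fewer deletions.

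Form a random sequence of $B$ blocks. Block $b$ consists of $L$ independent uniform samples from $D'$, multiplied by a number $M_b>0$. Choose these numbers in advance so that $M_b\mu$ exceeds every agent's total absolute value for any possible earlier blocks. Then a violation among the items of block $b$ alone is also a violation in the whole allocation.

Fix the rule's random bits and the first $b-1$ blocks. On block $b$ the rule acts as a deterministic online rule, so it fails there with probability at least $|D'|^{-L}$. It therefore survives all blocks with probability at most $(1-|D'|^{-L})^B$, which is less than $\delta$ for large $B$. By averaging, the same bound holds for some fixed sequence. \qed

\section{Omitted Proofs from Section~\ref{sec:po}}\label{app:po}

\subsection{Proof of Theorem~\ref{thm:po}}

Suppose (i) holds with scales $c_i$. Then $\kappa(D)\le1$, so Algorithm~\ref{alg:greedy} maintains EF1. It gives each item to an agent who maximizes $v_i(o)/c_i$. So it maximizes $\sum_iv_i(A_i)/c_i$ after every item, which implies Pareto optimality. This proves (ii). Clearly (ii) implies (iii).

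Now suppose that (i) fails. Form a multigraph on the agents with one edge between $i$ and $j$, labelled $v$, for each $v\in D$ with $i,j\in S(v)$. Define scales along a spanning forest so that $v_i/c_i=v_j/c_j$ on its edges. Some other edge violates this equation and closes a cycle. Thus there are distinct agents $i_1,\dots,i_p$, with $p\ge2$, and types $v^1,\dots,v^p$ such that $i_a,i_{a+1}\in S(v^a)$ and
\[
\gamma:=\prod_{a=1}^p\frac{|v^a_{i_{a+1}}|}{|v^a_{i_a}|}\ne1,
\]
with indices taken modulo $p$. Reversing the cycle if necessary, assume $\gamma>1$.

The equations $t_a|v^a_{i_a}|=\gamma^{-1/p}\,t_{a-1}|v^{a-1}_{i_a}|$ have a positive real solution. Approximating it by rationals and clearing denominators gives positive integers $t_a$ with
\begin{equation}\label{eq:trade}
t_{a-1}|v^{a-1}_{i_a}|>t_a|v^a_{i_a}|\qquad\text{for all }a.
\end{equation}

Fix $\ell$, and build a sequence of $p$ phases in which phase $a$ consists of copies of $v^a$. By Lemma~\ref{lem:copies}, the lengths can be chosen one after another with the following property: any allocation that is EF$\ell$ at the end of phase $a$ gives both $i_a$ and $i_{a+1}$ at least $t_a$ items of that phase.

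Take any allocation that is EF$\ell$ on every prefix. For each $a$, move $t_a$ items of phase $a$ from $i_a$ to $i_{a+1}$ if $v^a$ is a good, and from $i_{a+1}$ to $i_a$ if it is a chore. Agent $i_a$ gains the left-hand side of~\eqref{eq:trade} and loses the right-hand side, and no other agent is affected. The allocation is therefore not Pareto optimal. As $\ell$ was arbitrary, (iii) fails. \qed

\end{document}
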